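\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{On Doubly Sparse Compressed Sensing with Totally Positive Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the recovery of a $t$-sparse real vector from $r$ linear
measurements, $l$ of which are arbitrarily wrong, when the measurement matrix
is prescribed. We prove that for every totally positive matrix the Singleton
bound $r=2(t+l)$ is attained by a deterministic polynomial-time algorithm.
More generally, every real code whose parity-check matrix has positive maximal
minors can be list decoded up to the Johnson bound. In particular, a sparse
polynomial can be interpolated from its values at any $2(t+l)$ positive points
in spite of $l$ errors, and the same number of values suffices for
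multivariate Ben-Or--Tiwari interpolation. This solves the decoding problem
for the real codes of Kaltofen and Pernet.
\end{abstract}

\section{Introduction and Definitions}

Let $\|x\|_0$ denote the number of nonzero coordinates of $x$. In the doubly
sparse compressed sensing problem one is given a real $r\times n$ matrix $H$
and a vector
\begin{equation}
\hat s=Hx+e,\qquad \|x\|_0\le t,\quad \|e\|_0\le l, \label{CS}
\end{equation}
and has to find $x$. Kabatiansky, Vl\u{a}du\c{t} and Tavernier \cite{KVT}
proved that $2(t+l)$ measurements are necessary. They attained this bound,
with efficient recovery, by encoding the syndrome of one Reed--Solomon (RS)
code with another RS code.

Often such an encoding is impossible, because the measurements are values of a
function, or moments of a measure, and are already corrupted when we get them.
For instance, the values of a sparse polynomial at points
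$0<\alpha_1<\dots<\alpha_r$ correspond to $H=(\alpha_i^{\,j})$. By Descartes'
rule of signs, $2(t+l)$ values still determine $x$, but this argument gives no
algorithm. We show that the positivity behind Descartes' rule is by itself
enough for efficient decoding.

\begin{definition}
A real matrix is \emph{totally positive} if all its minors are positive. An
$r\times N$ matrix with $N>r$ is a \emph{Chebyshev matrix} if its $r\times r$
minors are all positive or all negative. Its kernel is a \emph{Chebyshev
code}. This code has dimension $k=N-r$ and distance $r+1$.
\end{definition}

Totally positive matrices include generalized Vandermonde matrices, the values
of Chebyshev polynomials at points greater than $1$, and the Gaussian kernel
on arbitrary grids \cite{Karlin,Pinkus}. After a change of sign in every
second coordinate, Chebyshev codes are exactly the evaluation codes of
Chebyshev systems. Real RS codes are a very special case.

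All inputs below are rational, and ``polynomial'' refers to their binary
length. Our main results are the following.

\begin{theorem}\label{th:cs}
Let $H$ be totally positive, $t\ge1$, $0\le l\le r$, and
\begin{equation}
(r-l)^2>(2t-1)\,r. \label{J}
\end{equation}
Then all solutions $x$ of \eqref{CS} can be found in deterministic polynomial
time. In particular, this holds for $r\ge2(t+l)$, when there is at most one
solution.
\end{theorem}

\begin{theorem}\label{th:code}
Given an $r\times N$ Chebyshev matrix and $y\in\Q^N$, one can find in
deterministic polynomial time all codewords that agree with $y$ in more than
$\sqrt{N(k-1)}$ coordinates. In particular, one can correct
$\lfloor r/2\rfloor$ errors.
\end{theorem}

In the next theorem the matrix has exponentially many columns.

\begin{theorem}\label{th:nodes}
Let $0\le m_1<\dots<m_r$ and $U\ge2$ be integers, let $\hat s\in\Q^r$, and let
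$t,l$ be as in Theorem~\ref{th:cs}. Consider sums $F(m)=\sum_j x_ju_j^m$ of at
most $t$ terms, with real $x_j$ and positive rational nodes $u_j$ whose
numerators and denominators are at most $U$. All such sums with
$F(m_i)=\hat s_i$ for at least $r-l$ indices $i$ can be found
deterministically in time polynomial in $m_r$, $\log U$ and the length of
$\hat s$.
\end{theorem}

\begin{corollary}
A $t$-sparse rational polynomial in $\nu$ variables, of degree at most $D$,
can be recovered from its values at the points $(2^m,3^m,\dots,p_\nu^m)$,
$0\le m<2(t+l)$, if at most $l$ of the values are wrong. Here $p_\nu$ is the
$\nu$-th prime. The time is polynomial in $\nu$, $D$ and the length of the
data.
\end{corollary}

Indeed, the nodes are then integers not exceeding $p_\nu^D$, and trial
division turns them into monomials.

For $l=0$ the corollary is due to Ben-Or and Tiwari \cite{BT}. Comer, Kaltofen
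and Pernet \cite{CKP} corrected $l$ errors using $2t(2l+1)$ values. Kaltofen
and Pernet \cite{KP} observed that $2(t+l)$ values at positive real points
give uniqueness, and left efficient decoding at this length open. The decoders
of \cite{KP,KY} use on the order of $tl$ values when $t$ and $l$ are
comparable. For arbitrary positive points the problem is nontrivial even
without errors, and Borodin and Tiwari \cite{BoT} studied its decidability.
Methods of Prony type need algebraic structure (see \cite{KRO}), while the
convex methods for Chebyshev systems \cite{CG,SRR} need nonnegative
coefficients or restrictions on the support. For RS codes,
Theorem~\ref{th:code} gives the radius of Guruswami and Sudan \cite{GS}.

Our algorithm writes a codeword as a table of iterated differences and solves
a convex relaxation for the approximate locations of the entries of this
table. A discrete Rolle theorem survives the relaxation. It shows that the
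solution either contains the codeword or indicates where the approximation
should be refined. Bidiagonal factorization and the counting of sign changes
are classical tools of total positivity \cite{Karlin,Pinkus}. Decoding by
locally consistent distributions comes from Feldman, Wainwright and Karger
\cite{FWK}. Reaching the Johnson bound by minimizing a norm over the
relaxation is an idea of Jeronimo, Srivastava and Tulsiani \cite{JST}.

\section{Optimal Matrices and Their Difference Tables}

Let $\delta_1,\dots,\delta_r$ be the standard basis of $\R^r$, and let
$J=(\delta_r,-\delta_{r-1},\dots,(-1)^{r-1}\delta_1)$. The following fact is
well known.

\begin{lemma}\label{lem:HJ}
If $H$ is totally positive, then all maximal minors of $\hat H=(H\,|\,J)$ are
positive.
\end{lemma}

\begin{proof}
Consider a minor containing the columns $(-1)^{r-i}\delta_i$, $i\in I$. They
come in decreasing order of $i$. Expanding along them gives a minor of $H$
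(equal to $1$ if it is empty), the factors $(-1)^{r-i}$, and the sign of a
permutation with $\sum_{i\in I}(r-i)$ inversions. The signs cancel. \qed
\end{proof}

Hence $\|x\|_0+\|Hx\|_0\ge r+1$ for $x\ne0$. So every totally positive matrix
with $2(t+l)$ rows is an optimal $(t,l)$-compressed sensing matrix in the
sense of \cite{KVT}.

\begin{lemma}\label{lem:table}
Let $C$ be the kernel of an $r\times N$ Chebyshev matrix $\hat H$. One can
compute in polynomial time vectors $g_{d,i}\in\Q^N$ \textup{(}$0\le d\le r$,
$1\le i\le N-d$\textup{)} and rationals $\beta_{d,i}>0$ such that the
$g_{0,i}$ are the standard basis, the $g_{r,i}$ are a basis of $C$, and
\begin{equation}
g_{d,i}=g_{d-1,i}-\beta_{d,i}\,g_{d-1,i+1}\qquad(d\ge1). \label{basis}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $\hat H$ has integer columns $h_1,\dots,h_N$ and positive
maximal minors. Put $q_m=\sum_{s=0}^{r-1}(-\varepsilon m)^sh_{N-s}$ for
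$m=1,\dots,r$. For a set $S$ of $r-b$ column indices, $0\le b\le r$, let
$\Delta(S)=\det(h_S,q_1,\dots,q_b)$. By multilinearity,
\[
\Delta(S)=\sum_{0\le s_1<\dots<s_b<r}(-\varepsilon)^{s_1+\dots+s_b}
\det(m^{s_a})_{m,a=1}^b\,\det(h_S,h_{N-s_1},\dots,h_{N-s_b}).
\]
There is a unique nonzero term of lowest order in $\varepsilon$. In it the
$N-s_a$ are the $b$ largest indices outside $S$. Sorting the columns of its
last determinant takes $s_1+\dots+s_b$ transpositions, and the generalized
Vandermonde determinant is positive. So $\Delta(S)$ is an integer polynomial
in $\varepsilon$ with positive lowest coefficient. Hadamard's inequality gives
a bound $M$ of polynomial length, independent of $S$, for the sum of the
absolute values of its coefficients. With $\varepsilon=1/(2M)$ all $\Delta(S)$
are positive.

Let $C_d=\{c:\hat Hc\in\operatorname{span}(q_1,\dots,q_{r-d})\}$. Then
$\R^N=C_0\supset\dots\supset C_r=C$. For $d\ge1$, the space $C_d$ is the
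kernel of a $d\times N$ matrix whose maximal minors are proportional to the
$\Delta(S)$. By Cramer's rule, $C_d$ contains a unique vector $g_{d,i}$
supported on $\{i,\dots,i+d\}$ whose $i$-th coordinate is $1$, and its $d+1$
coordinates there strictly alternate in sign. These vectors form a basis of
$C_d$. The difference $g_{d,i}-g_{d-1,i}$ lies in $C_{d-1}$ and is supported
on $\{i+1,\dots,i+d\}$, so it is a multiple of $g_{d-1,i+1}$. Comparing the
coordinates with index $i+d$ shows that the factor is negative. \qed
\end{proof}

For each $d$, a codeword has a unique expansion $c=\sum_iv_{d,i}g_{d,i}$. We
call $(v_{d,i})$ the \emph{table} of $c$. It has rows $d=0,\dots,r$ and at
most $N^2$ \emph{positions} $(d,i)$. Row $0$ is $c$ itself, and any one row
determines $c$. By \eqref{basis},
\begin{equation}
v_{d-1,i}=v_{d,i}-\beta_{d,i-1}v_{d,i-1}\qquad(1\le i\le N-d+1), \label{rel}
\end{equation}
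where $v_{d,0}=v_{d,N-d+1}=0$ are dummy entries and $\beta_{d,0}=1$.

For a vector $s$, let $R(s)$ be the number of its \emph{runs}, that is, of
maximal blocks of consecutive coordinates having the same nonzero sign. The
next lemma is a version of Rolle's theorem that allows exceptions.

\begin{lemma}\label{lem:rolle}
Let $s\in\{0,\pm1\}^m$ be nonzero, put $s_0=s_{m+1}=0$, and let
$s'\in\{0,\pm1\}^{m+1}$. Let $V$ be the number of indices $i$ such that
$s_i\ne s_{i-1}$ and $s'_i\ne\sgn(s_i-s_{i-1})$. Then $R(s')\ge R(s)+1-2V$.
\end{lemma}

\begin{proof}
Changing one coordinate changes $R$ by at most $2$, so we may assume $V=0$. A
run of $s$ of sign $\sigma$ on $\{i,\dots,j\}$ gives $s'_i=\sigma$ and
$s'_{j+1}=-\sigma$. The intervals $[i,j+1]$ have disjoint interiors. So the
nonzero coordinates of $s'$ change sign at least $R(s)$ times. \qed
\end{proof}

\section{Recovery Algorithm for Totally Positive Matrices}

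Suppose that at each position a range of possible values is partitioned into
finitely many intervals, called \emph{cells}. A cell may be a single point.
Dummy positions have the single cell $\{0\}$. For $1\le d\le r$,
\emph{strip $d$} is the sequence of positions
\[
(d,0),\ (d-1,1),\ (d,1),\ (d-1,2),\ \dots,\ (d-1,N-d+1),\ (d,N-d+1).
\]
Each relation \eqref{rel} involves three consecutive positions of a strip. A
\emph{pattern} is a choice of one cell at each position of the strip such that
each relation, taken separately, has a solution in its three cells.

Patterns are the paths through a layered graph. Its vertices are the choices
of cells at two consecutive positions, and its edges are the permitted choices
at three consecutive positions. A unit flow through this graph can be
decomposed in polynomial time into weighted paths, no more numerous than the
edges. We always fix such a decomposition and regard it as a probability
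distribution on patterns. The probabilities of events concerning three
consecutive positions are linear functions of the flow.

\begin{definition}
A \emph{pseudocodeword} consists of one unit flow for each strip, such that
for $1\le d<r$ the strips $d$ and $d+1$ give the same joint distribution to
the cells at any two neighbouring positions of row $d$.
\end{definition}

Pseudocodewords form a polytope, whose description has size polynomial in the
number of cells. Every cell has a well-defined probability. A codeword whose
table lies in the given ranges yields a pseudocodeword with one pattern in
each strip.

For the analysis only, we give each cell a sign $\sigma\in\{0,\pm1\}$ and
declare some cells \emph{doubtful}. Dummy cells have sign $0$ and are not
doubtful. We require the following.

\begin{itemize}
\item[$(*)$] If non-doubtful cells $I,I',I''$ at $(d,i-1)$, $(d,i)$, $(d-1,i)$
contain a solution of \eqref{rel} and $\sigma(I')\ne\sigma(I)$, then
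$\sigma(I'')=\sgn(\sigma(I')-\sigma(I))$.
\end{itemize}

For a pseudocodeword, let $A$ be the sum of the probabilities of all doubtful
cells. Let $\pi_d$ be the probability, in strip $d$, that all cells of row $d$
are non-doubtful and have sign $0$. Let $\rho_d$ be the expected number of
runs in the signs of row $d$. A sign vector $s$ has
$R(s)=|\{i:s_i\ne0,\ s_i\ne s_{i-1}\}|$, so $\rho_d$ depends only on the
distributions of neighbouring pairs. It is therefore the same in both strips
containing row $d$. This is why the distance of the code survives the
relaxation.

\begin{lemma}\label{lem:key}
Under condition $(*)$, every pseudocodeword satisfies
\[
\rho_0\ \ge\ r+1-7A-2\sum_{d=1}^r\pi_d .
\]
\end{lemma}

\begin{proof}
Let $A_d$ be the contribution of row $d$ to $A$. Take a random pattern of
strip $d$, with signs $s$ in row $d$ and $s'$ in row $d-1$. By $(*)$, each
exception in Lemma~\ref{lem:rolle} involves a doubtful cell. So the
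expectation of $V$ is at most $A_{d-1}+2A_d$. The probability that $s=0$ is at
most $\pi_d+A_d$, and in that case we still have $R(s')\ge R(s)$. Therefore
\[
\rho_{d-1}\ge\rho_d+1-\pi_d-5A_d-2A_{d-1}\qquad(d=1,\dots,r).
\]
Also $\rho_r\ge1-\pi_r-A_r$. Add these $r+1$ inequalities. \qed
\end{proof}

For a received word $y$, let $\chi(c)\in\{0,1\}^N$ be the indicator of the
coordinates where $c_i=y_i$.

\begin{proposition}\label{prop}
Let $C$ be the kernel of a given $r\times N$ Chebyshev matrix, and let
$y\in\Q^N$. Let $\mathcal K\subset[0,1]^N$ be a polytope, given by rational
inequalities, such that
\begin{equation}
\|a\|_2^2\ge k-1+1/N\quad\text{for all }a\in\mathcal K. \label{norm}
\end{equation}
Then all $c\in C$ with $\chi(c)\in\mathcal K$ can be found in deterministic
polynomial time.
\end{proposition}

\begin{proof}
By \eqref{norm}, such a codeword agrees with $y$ in at least $k$ coordinates,
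and these determine it. By Cramer's rule we can therefore compute a power of
two $Q>\|y\|_\infty$, of polynomial length, such that all entries of its table
are fractions whose numerators and denominators are at most $Q$ in absolute
value.

At each position, the cells will be finitely many \emph{breakpoints} in
$[-Q,Q]$ and the open intervals between them. The initial breakpoints are
$\pm Q$, together with $y_i$ at position $(0,i)$. To \emph{split} an open cell
of length greater than $Q^{-2}$, we add its midpoint as a breakpoint. Any
other open cell contains at most one fraction with denominator at most $Q$. To
split it, we find this fraction by continued fractions and add it, if it
exists.

For a pseudocodeword, let $a_i$ be the probability of the cell $\{y_i\}$ at
position $(0,i)$. Put $T=N^2(3\log_2Q+2)$. The algorithm performs $T+1$ rounds
of the following steps.

\begin{enumerate}
\item Among the pseudocodewords with $a\in\mathcal K$, find one that minimizes
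$\|a\|_2^2$. Stop if there is none.
\item For each $d$, decompose the flow of strip $d$ into patterns. Whenever
the cells of row $d$ in one of them are all points $\{v_i\}$, form the
\emph{candidate} $c'=\sum_iv_ig_{d,i}$. Output it if $c'\in C$ and
$\chi(c')\in\mathcal K$.
\item Split every open cell of probability at least $1/(21N^3)$.
\end{enumerate}

A round adds at most $21N^3$ breakpoints at each position, and all breakpoints
have polynomial length. Step 1 is a convex quadratic program, which can be
solved exactly in polynomial time \cite{KTK}. So the algorithm is polynomial.

Fix $c\in C$ with $\chi=\chi(c)\in\mathcal K$. At each position, call the cell
containing the entry of the table of $c$ the \emph{true} cell. Give it sign
$0$, give the cells above it sign $+1$, and give those below it sign $-1$.
Declare the true cell doubtful if it is open. For a point in a non-doubtful
cell, its difference from the entry of the table has exactly the sign of the
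cell. Subtracting two solutions of \eqref{rel} and using $\beta_{d,i-1}>0$
gives $(*)$.

The codeword $c$ is feasible in Step 1. By convexity, the minimizer satisfies
$\langle a,\chi-a\rangle\ge0$. If $\chi_i=1$, the cell $\{y_i\}$ has sign $0$.
The number of runs is at most the number of nonzero signs, so
\[
\rho_0\le N-\langle a,\chi\rangle\le N-\|a\|_2^2\le r+1-1/N.
\]
Suppose that $c$ is not output in this round. Then all $\pi_d$ are zero, and
Lemma~\ref{lem:key} gives $A\ge1/(7N)$. There is at most one doubtful cell at
each position. So some open true cell has probability at least $1/(7N^3)$, and
it is split.

At any position, the true cell becomes a point after at most $3\log_2Q+2$
splits. Hence there are at most $T$ rounds in which $c$ is not output. \qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{th:code}.}
Let $b$ be the least integer greater than $\sqrt{N(k-1)}$, and take
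$\mathcal K=\{a\in[0,1]^N:\sum a_i\ge b\}$. On $\mathcal K$ we have
$\|a\|_2^2\ge b^2/N\ge k-1+1/N$. For the last claim, note that
$(N-r/2)^2\ge Nk$. \qed

\medskip
\noindent\textit{Proof of Theorem~\ref{th:cs}.}
Let $C$ be the kernel of $(H\,|\,J)$, so that $N=n+r$ and $k=n$. Put
$y=(0,J^{-1}\hat s)$. Let $\mathcal K$ consist of all $a\in[0,1]^N$ whose
first $n$ coordinates sum to at least $n-t$ and whose last $r$ coordinates sum
to at least $r-l$. The formula $c=y-(x,J^{-1}e)$ is a bijection between the
solutions of \eqref{CS} and the codewords with $\chi(c)\in\mathcal K$. Use
$a_i^2\ge2a_i-1$ on the first $n$ coordinates and the Cauchy--Schwarz
inequality on the others. Since both sides of \eqref{J} are integers,
\[
\|a\|_2^2\ge n-2t+(r-l)^2/r\ge n-1+1/r\qquad(a\in\mathcal K).
\]
So Proposition~\ref{prop} applies. Finally, if $r\ge2(t+l)$, then
$(r-l)^2\ge r(r-2l)\ge2tr$, and uniqueness follows from Lemma~\ref{lem:HJ}.
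\qed

\section{Recovery Algorithm for Unknown Nodes}

To prove Theorem~\ref{th:nodes}, we refine the locations of the nodes as well.
A whole interval of possible nodes will be represented by $r$ columns, its
B\'ezier control points. We use two classical facts \cite{Karlin,Pinkus}. By
Fekete's criterion, a matrix is totally positive if all its minors with
consecutive rows and consecutive columns are positive. Next, let $M$ be a
totally positive $r\times m$ matrix with $m\le r$, and let $x\ne0$. Then $Mx$
has at most $m-1$ sign changes, whatever signs are given to its zeros.
Consequently
\begin{equation}
1\le R(Mx)\le m. \label{vd}
\end{equation}

\begin{lemma}\label{lem:bezier}
Let $f_1,\dots,f_r,f'_1,\dots,f'_r$ be consecutive columns of a matrix with
$r$ rows, more than $2r$ columns and positive maximal minors. The linear forms
\[
\omega_i(h)=\det(f_1,\dots,f_{i-1},h,f'_{i+1},\dots,f'_r),\qquad i=1,\dots,r,
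\]
are independent. Replacing these $2r$ columns by the dual basis
$P_1,\dots,P_r$ gives a Chebyshev matrix. Moreover, if
$(f_1,\dots,f_r,h_1,\dots,h_m,f'_1,\dots,f'_r)$ has positive maximal minors,
then the matrix $(\omega_i(h_b))$ is totally positive.
\end{lemma}

\begin{proof}
For $i+m-1\le r$ and arbitrary vectors $h_1,\dots,h_m$ we claim that
\begin{equation}
\det\bigl(\omega_{i+a-1}(h_b)\bigr)_{a,b=1}^m
=\gamma\det(f_1,\dots,f_{i-1},h_1,\dots,h_m,f'_{i+m},\dots,f'_r), \label{syl}
\end{equation}
where $\gamma>0$ does not depend on the $h_b$. Both sides are alternating
$m$-forms on the quotient of $\R^r$ by the $r-m$ fixed columns on the right,
so they are proportional. For $h_b=f_{i+b-1}$, the matrix on the left is
triangular with positive diagonal, and the determinant on the right is
positive. This proves \eqref{syl}. Independence follows by taking $m=r$, and
the last assertion follows from Fekete's criterion.

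Moving the last column of a matrix to the front and multiplying it by
$(-1)^{r-1}$ keeps all maximal minors positive. So we may assume that the $2r$
columns come last. For earlier columns $h_1,\dots,h_m$, taken in order, the
right side of \eqref{syl} has sign $(-1)^{m(i-1)}$. Use the coordinates
$(-1)^{i-1}\omega_i$ in the order $i=r,\dots,1$. Then all minors of the
earlier columns with consecutive rows are positive, so these columns form a
totally positive matrix. In the same coordinates $(P_1,\dots,P_r)=J$. Apply
Lemma~\ref{lem:HJ}. \qed
\end{proof}

\noindent\textit{Proof of Theorem~\ref{th:nodes}.}
Put $\phi(u)=(u^{m_1},\dots,u^{m_r})^T$. For increasing positive $u$ these
columns form a totally positive matrix. Note that \eqref{J} implies
$2t\le r-l$. We maintain a partition of $[1/U,U]$ into points and open
intervals, called \emph{node cells}. Initially the only breakpoints are the
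two ends. Node cells are split by the earlier rule, with $U$ in place of $Q$.
The algorithm works in stages, each with a fixed partition.

\emph{The code of a stage.} In each open node cell choose $2r$ auxiliary
rational points, $r$ near each end, so that all admissible nodes in the cell
lie between the two groups. These points can have polynomial length, since an
admissible node in the cell differs from an end with denominator $w$ by at
least $1/(Uw)$. List the columns $\phi(u)$ for all breakpoints and auxiliary
points in increasing order, and append $J$. Apply Lemma~\ref{lem:bezier} to
each open node cell in turn. The maximal minors stay positive, because $J$ is
unchanged. We obtain an $r\times N$ Chebyshev matrix $\hat H$. Apart from $J$,
it has one block $G$ of columns for each node cell: one column for a point,
and $r$ columns for an interval.

Fix a sum $F$ that has to be found, written with distinct nodes and nonzero
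coefficients. Expand each $\phi(u_j)$ in the block of its node cell. This
gives a vector $z^*$ with $\hat Hz^*=\hat s$ and at most $l$ nonzero
coordinates among the last $r$. By Lemma~\ref{lem:bezier} and \eqref{vd}, we
have $\sum_GR(z^*|_G)\le t$, and $z^*|_G\ne0$ exactly when the node cell of
$G$ contains a node of $F$. Put $y=(0,J^{-1}\hat s)$ and $c=y-z^*$. The
coefficients of $F$ are determined by its nodes and $t$ correct values. So we
can again compute a bound $Q$ of polynomial length for the table of $c$, valid
for every $F$. Define $T$ as before.

\emph{The rounds of a stage.} Since $y_i$ is a breakpoint, a pattern of strip
$1$ determines the sign $z_i$ of $y_i-v_{0,i}$. Perform $2T$ rounds of the
algorithm of Proposition~\ref{prop}, with Step 1 replaced by the following
convex quadratic program over pseudocodewords:
\[
\text{minimize }\sum_{i>N-r}a_i^2\quad\text{subject to}\quad
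\sum_{i>N-r}a_i\ge r-l,\qquad \mathbb E\sum_GR(z|_G)\le t.
\]
In Step 2, if $y-c'$ vanishes on the blocks of all open node cells, read a sum
from the other blocks, and output it if it meets the requirements of the
theorem.

In each round, \emph{mark} an open node cell with block $G$ in either of two
cases:
\begin{itemize}
\item $\Pr(z|_G\ne0)\ge1/(3r^3)$;
\item some candidate $c'$ has total weight at least $1/(6r^2)$ in some strip,
and $y-c'$ is nonzero on at most $t$ blocks, including $G$.
\end{itemize}
At most $3r^3t+6r^3t\le9r^4$ node cells are marked in a round. At the end of
the stage, split the node cells that were marked in at least $T/r$ rounds.
There are at most $18r^5$ of them, a bound independent of $N$.

\emph{Progress.} Define signs and doubtful cells with respect to $c$ as in
Proposition~\ref{prop}, and let $s$ be the signs of row $0$. The codeword $c$
is feasible. So, as before, the expected number of nonzero signs among the
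last $r$ coordinates is at most
\[
r-(r-l)^2/r\le r-2t+1-1/r.
\]
We have $R(s|_G)\le R(z|_G)+R(z^*|_G)$ if $G$ belongs to a point cell, or
$z|_G=0$, or $z^*|_G=0$. In every case $R(s|_G)\le r$. Let $W$ be the sum of
$\Pr(z|_G\ne0)$ over the open node cells that contain a node of $F$. Then
$\rho_0\le r+1-1/r+rW$, and Lemma~\ref{lem:key} gives
\[
7A+2\sum_d\pi_d+rW\ge1/r.
\]
If $A\ge1/(21r)$, an open true cell of the table is split. This happens in at
most $T$ rounds. In each of the other rounds, either $\pi_d\ge1/(6r^2)$ for
some $d$, or $W\ge1/(3r^2)$.

If all nodes of $F$ are breakpoints, then $W=0$. So $c$ is a candidate and $F$
is output. Otherwise, in each of these other rounds some open node cell
containing a node of $F$ is marked. There are at least $T$ such rounds and at
most $t\le r$ such node cells, so one of them is split at the end of the
stage. Each node becomes a breakpoint after $O(\log U)$ splits. Thus
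$O(t\log U)$ stages suffice for every $F$, and $N$ stays polynomial
throughout. \qed

\section{Discussion: Real Signals and Small Errors}

The method does not depend on the signal being rational or on the remaining
measurements being exact.

\begin{theorem}
Let $H$ be a rational totally positive matrix with $r\ge2(t+l)$. There is a
number $K$, with $\log K$ polynomial in the length of $H$, for which the
following holds. Let rational $\hat s$ and $\eta>0$ be given, and suppose that
$\|\hat s-Hx-e\|_\infty\le\eta$ for some real $x,e$ with $\|x\|_0\le t$ and
$\|e\|_0\le l$. Then one can find $\hat x$ with
$\|\hat x-x\|_\infty\le K\eta$ in deterministic polynomial time.
\end{theorem}

\begin{proof}
Take $C$ and $y$ as in the proof of Theorem~\ref{th:cs}, and put $L=t+l$. The
codeword $c=(-x,J^{-1}Hx)$ satisfies $|y_i-c_i|\le\eta$ for all but at most
$L$ indices. So its table lies in $[-2^m\eta,2^m\eta)$ for a computable,
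polynomially bounded $m$. Start with this interval as the only cell at each
position, and put $T=4(m+1)N^2$.

Perform $T+1$ rounds. In each, find a pseudocodeword minimizing the expected
number of indices $i$ whose cell in row $0$ misses $[y_i-\eta,y_i+\eta]$. The
minimum is at most $L$. For each pattern in the decomposition of each strip
$d$, take the midpoints $v_i$ of its cells in row $d$. The orthogonal
projection of $\sum_iv_ig_{d,i}$ onto $C$ is a candidate. Then bisect, into
half-open intervals, every cell of length greater than $\eta$ and probability
at least $1/(15T)$. At the end choose the candidate $\hat c$ for which the
$(L+1)$-th largest of the numbers $|y_i-\hat c_i|$ is least.

Let $\tau(I)$ be the distance from a cell $I$ to the corresponding entry of
the table of $c$. Call $I$ \emph{coarse} if its length is greater than $\eta$
and at least $\tau(I)$. At each position, at most four dyadic intervals of
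each length are coarse, so there are at most $T$ in all. Hence in some round
no coarse cell is bisected. In that round the coarse cells have total
probability at most $1/15$.

Let $\Gamma$ be the largest of the numbers $\beta_{d,i}^{\pm1}$. The
probabilities of all non-dummy cells sum to at most $N^2$. So for some
$\theta=2\eta(5\Gamma)^j$ with $0\le j<15N^2$, the cells with
$\theta<\tau(I)\le5\Gamma\theta$ have total probability at most $1/15$.
Declare these cells and the coarse cells doubtful. Give a cell sign $0$ if
$\tau(I)\le\theta$, and otherwise the sign of the side on which it lies.

The points of a non-doubtful cell are within $2\theta$ of the true entry if
its sign is $0$, and farther than $5\Gamma\theta$ from it otherwise. In the
situation of $(*)$, relation \eqref{rel} therefore gives a point of $I''$ that
differs from the true entry by more than $3\theta$ in the required direction.
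So $(*)$ holds.

A cell of nonzero sign in row $0$ either misses $[y_i-\eta,y_i+\eta]$ or
belongs to one of the at most $L$ exceptional indices. Thus
$\rho_0\le2L\le r$. Since $7A\le14/15$, Lemma~\ref{lem:key} gives $\pi_d>0$
for some $d$. So some candidate is within
$2\theta\sum_i\|g_{d,i}\|_2\le K_1\eta$ of $c$, where $\log K_1$ is polynomial
in the length of $H$. By the choice of $\hat c$, we have
$|\hat c_i-c_i|\le(K_1+2)\eta$ for at least $N-2L\ge k$ indices. Cramer's rule
extends this bound to all coordinates, with a constant $K$ of the required
size. Let $\hat x$ consist of the first $n$ coordinates of $-\hat c$. \qed
\end{proof}

We do not claim that this $K$ is close to the best possible one. Totally
positive matrices can be very badly conditioned, and our results do not
improve the extension constant discussed in \cite{KVT}.

\section{Conclusion}

Every totally positive matrix attains the Singleton bound for doubly sparse
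compressed sensing with polynomial-time recovery. Every Chebyshev code can be
decoded to the Guruswami--Sudan radius. The running times obtained here are
polynomials of high degree in the binary length of the data. It remains open
whether the number of arithmetic operations can be bounded by a polynomial in
the dimensions alone.

\end{document}
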